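\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\br}{\mathbb{R}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\retr}{\mathrm{Retr}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Projection Robust Wasserstein Distance in\\ $\Ot(n^2d\,\epsilon^{-5/3})$ Arithmetic Operations}
\author{Claude}
\date{Autonomous unpublished manuscript}

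\begin{document}
\maketitle

\begin{abstract}
The projection robust Wasserstein (PRW) distance between two measures with $n$ atoms in $\br^d$ is given by a nonsmooth max-min problem on the Stiefel manifold. \citet{Lin20} proved the first complexity bound for finding an $\epsilon$-stationary point, of order $\epsilon^{-12}$. Later work reduced it to $\Ot((n^2+nd)\epsilon^{-3})$ arithmetic operations. We give a randomized algorithm that needs $\Ot((n^2+nd)\,\epsilon^{-5/3}\min\{n,d,\epsilon^{-2/3}\})$ operations. This is at most $\Ot(n^2d\,\epsilon^{-5/3})$, and also at most $\Ot((n^2+nd)\epsilon^{-7/3})$. The returned subspace is as good as the initial one up to $\epsilon$. Each iteration solves one convex-concave game. If the value of the game is large, one player's strategy is an ascent step. If it is small, the other player's strategy is a Newton step that lands on an approximate stationary point.
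\end{abstract}

\section{Introduction}
Optimal transport (OT) is a standard way to compare probability measures, but its empirical estimates deteriorate quickly as the dimension grows. \citet{Paty19} and \citet{Niles19} proposed to compare two measures on the $k$-dimensional subspace where they are farthest apart. The result is the \emph{projection robust Wasserstein} (PRW) distance. Computing it means maximizing a function that is neither smooth nor concave, so algorithms are compared by the cost of reaching an approximate stationary point. In this section the largest squared distance between atoms of the two measures is scaled to one, and $k=\Ot(1)$.

\paragraph{Algorithms for PRW.} \citet[Theorem~3.9]{Lin20} combined Riemannian gradient ascent with the Sinkhorn iteration and obtained the bound $\Ot(n^2d\epsilon^{-4}+n^2\epsilon^{-12})$, which hides a Hoffman constant. \citet{Huang21} introduced a stationarity criterion that needs no such constant, and reached it in $\Ot(\epsilon^{-3})$ block coordinate steps. \citet{Jiang22} obtained the same order for a variant of that criterion which also carries dual potentials. A step of either method can be implemented in $\Ot(n^2+nd)$ operations. These are the best bounds for PRW that we know of.

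\paragraph{General minimax and composite methods.} First-order methods for nonconvex-concave problems on manifolds also take $O(\epsilon^{-3})$ iterations \citep{Xu24,Chen26}. Over convex sets, $\Ot(\epsilon^{-5/2})$ gradients suffice for game stationarity \citep{LJJ20}. The prox-linear method solves $O(\epsilon^{-2})$ convex subproblems \citep{Drus19}. With second derivatives, \citet{Hinder18} reach an approximate Fritz John point in $O(\epsilon^{-7/4})$ log-barrier steps, where the constant depends on the number of constraints. \citet{Cartis20} obtain smaller evaluation counts for composite problems, but their subproblems are nonconvex and the cost of solving them is not counted.\footnote{Second-order methods for the general problem are also the subject of the recent preprint \emph{An order-optimal second-order algorithm for nonconvex--concave minimax optimization}, arXiv:2612.42152. We have not compared rates with it.}

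\paragraph{Contribution:} We lower the exponent of $1/\epsilon$ below two; see Table~\ref{tab}.
\begin{enumerate}
\item We introduce a local convex-concave game whose solution yields either an increase of order $\epsilon^{5/3}$, up to a logarithm, or a stationary pair. Hence $O(\epsilon^{-5/3}\log^{1/3}n)$ games suffice (Theorem~\ref{thm:iter}).
\item We bound the full arithmetic cost, including all inexact computations. For the criterion of \citet{Huang21} it is $\Ot((n^2+nd)\epsilon^{-5/3}\min\{n,d,\epsilon^{-2/3}\})$, with no assumption on the data (Theorem~\ref{thm:main}). Up to logarithms, this saves a factor of at least $\epsilon^{-2/3}$ for all $n$ and $d$.
\item The same bound holds for the criterion of \citet{Lin20} under the Hoffman bound that they use (Corollary~\ref{cor:hoffman}). For their near-optimality criterion we improve $\Ot(n^2(n+d)\epsilon^{-4})$ to $\Ot(n^2d\epsilon^{-2})$ unconditionally (Corollary~\ref{cor:near}).
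\end{enumerate}

\begin{table}[t]\centering
\begin{tabular}{ll}\toprule
Method & Arithmetic operations\\ \midrule
\citet{Lin20} & $\Ot(n^2d\,\epsilon^{-4}+n^2\epsilon^{-12})$\\
\citet{Huang21}, \citet{Jiang22} & $\Ot((n^2+nd)\,\epsilon^{-3})$\\
Algorithm~\ref{alg}, accelerated inner solver & $\Ot((n^2+nd)\,\epsilon^{-7/3})$\\
Algorithm~\ref{alg}, cutting plane inner solver & $\Ot(n^2d\,\epsilon^{-5/3})$\\ \bottomrule
\end{tabular}
\caption{Cost of finding an $\epsilon$-stationary pair when $\|C\|_\infty=1$ and $k=\Ot(1)$.}\label{tab}
\end{table}

\paragraph{Organization.} Section~\ref{sec:model} sets up the model and the optimality conditions. Section~\ref{sec:alg} presents and analyzes the algorithm. Appendix~\ref{app:flow} supplies the transport subroutine, and Appendix~\ref{app:near} treats near-optimality.

\paragraph{Notation.} For matrices, $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ are the Frobenius inner product and norm, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise norms, and $\|\cdot\|_\op$ is the operator norm. We write $\St(d,k)=\{U\in\br^{d\times k}:U^\top U=I_k\}$. Arithmetic on real numbers, rounding, roots and logarithms have unit cost. The symbol $\Ot$ hides powers of the logarithms of $n$, $d$, the inverse relative tolerances and the inverse failure probability. Operation counts assume $k=\Ot(1)$, as in \citet{Lin20}.

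\section{Projection Robust Wasserstein Distance}\label{sec:model}
This section fixes the model and proves the two basic estimates used later. One concerns the entropic regularization and the other concerns the retraction.

\subsection{The max-min model}
Let $n\ge2$, and let $\mu=\sum_{i=1}^n r_i\delta_{x_i}$ and $\nu=\sum_{j=1}^n c_j\delta_{y_j}$ be probability measures on $\br^d$. Let $\Pi$ be the set of nonnegative $n\times n$ matrices with row sums $r$ and column sums $c$. Put $C_{ij}=\|x_i-y_j\|^2$ and $V_\pi=\sum_{i,j}\pi_{ij}(x_i-y_j)(x_i-y_j)^\top$. The squared PRW distance is
\[
\max_{U\in\St(d,k)}f(U),\qquad f(U):=\min_{\pi\in\Pi}\ip{V_\pi}{UU^\top}.
\]
Dividing the atoms by $\|C\|_\infty^{1/2}$ divides $V_\pi$, $f$ and all tolerances by $\|C\|_\infty$. \emph{We therefore take $\|C\|_\infty=1$, except in statements where it is displayed.} Then $V_\pi$ is positive semidefinite with trace at most one. For $\pi,\pi'\in\Pi$ and symmetric $A$,
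\begin{equation}\label{eq:V}
|\ip{V_\pi}{A}|\le\|A\|_\op,\qquad |\ip{V_\pi-V_{\pi'}}{A}|\le\|\pi-\pi'\|_1\|A\|_\op,\qquad \|V_\pi-V_{\pi'}\|\le\|\pi-\pi'\|_1 .
\end{equation}

\subsection{Entropic regularization}
Let $H(\pi)=-\sum_{i,j}\pi_{ij}\log\pi_{ij}\in[0,2\log n]$. For $\eta\in(0,1]$ and any symmetric $d\times d$ matrix $\Omega$, define
\[
L(\Omega,\pi)=\ip{V_\pi}{\Omega}-\eta H(\pi),\qquad F(\Omega)=\min_{\pi\in\Pi}L(\Omega,\pi),
\]
and let $\pi(\Omega)$ be the minimizer. The regularized objective $f_\eta(U)=F(UU^\top)$ satisfies $f-2\eta\log n\le f_\eta\le f$. The next lemma is the standard smoothing estimate; compare \citet[Lemma~3.2]{Lin20}.

\begin{lemma}\label{lem:F}
The function $F$ is concave, $1$-Lipschitz for $\|\cdot\|_\op$, and differentiable with $\nabla F(\Omega)=V_{\pi(\Omega)}$. Moreover:
\begin{enumerate}
\item[(a)] $L(\Omega,\pi)-F(\Omega)\ge\frac\eta2\|\pi-\pi(\Omega)\|_1^2$ for all $\pi\in\Pi$;
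\item[(b)] $\|\pi(\Omega)-\pi(\Omega')\|_1\le\|\Omega-\Omega'\|_\op/\eta$;
\item[(c)] $F(\Omega+A)\ge F(\Omega)+\ip{V_{\pi(\Omega)}}{A}-\|A\|_\op^2/(2\eta)$ for symmetric $A$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Eq.~\eqref{eq:V}, $F$ is a minimum of $1$-Lipschitz affine functions. By Pinsker's inequality, $-H$ is $1$-strongly convex for $\|\cdot\|_1$. This gives (a) and the uniqueness of $\pi(\Omega)$, and Danskin's theorem gives the gradient. Adding (a) for $(\Omega,\pi(\Omega'))$ and for $(\Omega',\pi(\Omega))$ yields $\eta\|\pi(\Omega)-\pi(\Omega')\|_1^2\le\ip{V_{\pi(\Omega')}-V_{\pi(\Omega)}}{\Omega-\Omega'}$, and (b) follows from Eq.~\eqref{eq:V}. Finally, with $s=\|\pi-\pi(\Omega)\|_1$, we have $L(\Omega+A,\pi)\ge F(\Omega)+\frac\eta2s^2+\ip{V_{\pi(\Omega)}}{A}-s\|A\|_\op$. Minimizing over $s$ gives (c).
\end{proof}

\subsection{Optimality conditions}
The Riemannian gradient of $U\mapsto\ip{V_\pi}{UU^\top}$ on $\St(d,k)$ is $G(U,\pi)=2(I-UU^\top)V_\pi U$. If $\Pi^\star(U)$ is the set of plans attaining $f(U)$, the Riemannian subdifferential of $f$ at $U$ is $\{G(U,\pi):\pi\in\Pi^\star(U)\}$.

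\begin{definition}[\citealp{Huang21}]\label{def:stat}
A pair $(U,\pi)\in\St(d,k)\times\Pi$ is \emph{$(\epsilon,\delta)$-stationary} if $\|G(U,\pi)\|\le\epsilon$ and $\ip{V_\pi}{UU^\top}-f(U)\le\delta$.
\end{definition}
\begin{definition}[\citealp{Lin20}]\label{def:lin}
A pair $(U,\pi)\in\St(d,k)\times\Pi$ is an \emph{$\epsilon$-approximate optimal pair} if $\|G(U,\pi^\star)\|\le\epsilon$ for some $\pi^\star\in\Pi^\star(U)$, and $\ip{V_\pi}{UU^\top}-f(U)\le\epsilon$.
\end{definition}

Neither condition alone says that $U$ is useful. If $d\ge2n+k$, a frame orthogonal to all atoms satisfies both exactly and has $f(U)=0$. We will therefore also guarantee $f(U)\ge f(U_0)-\delta$ for any given initial point $U_0$.

Fix $U\in\St(d,k)$, and put $P=UU^\top$ and $\cT=\{X\in\br^{d\times k}:U^\top X=0\}$. For $X\in\cT$, let $\retr_U(X)$ be the Q factor of the thin QR factorization of $U+X$, and let $P_X$ be the orthogonal projector onto its range. Define
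\[
\ell(X)=XU^\top+UX^\top,\qquad N_X=P_X-P-\ell(X),\qquad \cA_\pi X=2(I-P)V_\pi X-2XU^\top V_\pi U .
\]
Then $\|\ell(X)\|_\op=\|X\|_\op$ and $\ip{V_\pi}{\ell(X)}=\ip{G(U,\pi)}{X}$. The Hessian operator $\cA_\pi$ is a difference of two positive semidefinite operators on $\cT$, each of norm at most $2$. Hence it is self-adjoint and, using Eq.~\eqref{eq:V},
\begin{equation}\label{eq:A}
\|\cA_\pi\|_\op\le2,\qquad\|\cA_\pi-\cA_{\pi'}\|_\op\le4\|\pi-\pi'\|_1 .
\end{equation}

\begin{lemma}\label{lem:geo}
Let $\pi\in\Pi$ and $X,Y\in\cT$ with $\|X\|\le1/2$. Then:
\begin{enumerate}
\item[(a)] $\|N_X\|_\op\le2\|X\|^2$ and $|\ip{V_\pi}{N_X}-\frac12\ip{\cA_\pi X}{X}|\le2\|X\|^3$;
\item[(b)] $\|G(\retr_U(X),\pi)\|\le\|G(U,\pi)+\cA_\pi X\|+2\|X\|^2$;
\item[(c)] $\|P_X-P_Y\|_\op\le2\|X-Y\|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $Q=X^\top X$, so that $P_X=(U+X)(I+Q)^{-1}(U+X)^\top$. Substituting $(I+Q)^{-1}=I-Q+Q^2(I+Q)^{-1}$ gives
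\[
N_X=(XX^\top-UQU^\top)-\ell(XQ)-XQX^\top+(U+X)Q^2(I+Q)^{-1}(U+X)^\top .
\]
The first term has operator norm at most $\|X\|^2$, and its inner product with $V_\pi$ is $\frac12\ip{\cA_\pi X}{X}$. Since $(U+X)(I+Q)^{-1/2}$ has orthonormal columns, the other three terms have total operator norm at most $\|X\|^3+2\|X\|^4\le2\|X\|^3$. This proves (a).

Write $\retr_U(X)=(U+X)J$. From $J^\top(I+Q)J=I$ we get $\|J\|_\op\le1$. Since $(I-P_X)(U+X)=0$, we have $I-P_X=(I-P_X)(I-P-XU^\top)$. Therefore
\[
G(\retr_U(X),\pi)=(I-P_X)\big(G(U,\pi)+\cA_\pi X-2XU^\top V_\pi X\big)J,
\]
which gives (b). Similarly, $(I-P_Y)\retr_U(X)=(I-P_Y)(X-Y)J$, so $\|(I-P_Y)P_X\|_\op\le\|X-Y\|$. The same holds with $X$ and $Y$ exchanged. Now (c) follows from $P_X-P_Y=(I-P_Y)P_X-P_Y(I-P_X)$.
\end{proof}

\section{Riemannian Newton-or-Ascent meets Network Flow}\label{sec:alg}
We now describe the \emph{Riemannian Newton-or-ascent with network flow} (RNAF) algorithm. Given positive tolerances with $\epsilon^2\le\delta\le\epsilon\le1$, set
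\begin{equation}\label{eq:par}
\eta=\frac{\delta}{16\log n},\quad \rho=\frac{(\epsilon\eta)^{1/3}}{7},\quad \lambda=\frac{16\rho^2}{\eta},\quad \kappa=\frac{\lambda}{2\lambda+8},\quad \Delta=\lambda\rho^2,\quad \tau=\eta\Delta .
\end{equation}
Since $\eta\le\delta/11$ and $\delta\le\epsilon\le\sqrt\delta$, direct substitution gives
\begin{equation}\label{eq:ineq}
8\rho\le\lambda,\qquad 8\rho\le\lambda^2,\qquad \lambda\rho\le\frac{\epsilon}{21},\qquad \rho^2\le\frac{\delta}{240},\qquad \Delta\le\frac{\delta}{300}.
\end{equation}
At the current point $U$ we linearize the projector and leave $F$ unchanged:
\[
\phi(X)=F(P+\ell(X))-F(P),\qquad \pi_X=\pi(P+\ell(X)),\qquad X\in\cT .
\]
By Lemma~\ref{lem:F}, $\phi$ is concave, $\phi(0)=0$, and $\nabla\phi(X)=G(U,\pi_X)$ is bounded by $2$ and $(2/\eta)$-Lipschitz. Let $\cA=\cA_{\pi_0}$, where $\pi_0=\pi(P)$. The \emph{local game} at $U$ is
\begin{equation}\label{eq:game}
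\max_{X\in\cT}\ \min_{Y\in\cT}\ S(X,Y):=\phi(X)-\kappa\phi(Y)+\ip{\cA Y}{X}-\frac\lambda2\|X\|^2+\frac\lambda2\|Y\|^2 .
\end{equation}
The indefinite operator $\cA$ appears only in the bilinear term. Thus $S$ is strongly concave in $X$ and strongly convex in $Y$. We denote its unique saddle point by $(E,D)$ and its value by $v=S(E,D)$. Optimality in $X$ reads
\begin{equation}\label{eq:newton}
G(U,\pi_E)+\cA D=\lambda E .
\end{equation}
This is a Newton equation with step $D$, updated plan $\pi_E$ and residual $\lambda E$. The term $-\kappa\phi(Y)$ keeps the Newton step from losing much objective value. Algorithm~\ref{alg} tries to ascend along the residual, and takes the Newton step once that fails. There, $\clip$ is the Euclidean projection onto $\{X\in\cT:\|X\|\le\rho\}$.

Fixing $Y=0$ in Eq.~\eqref{eq:game} gives a smoothed prox-linear step \citep{Drus19}. For smooth objectives, the residual of a Newton system is used as a search direction in the Newton-MR method \citep{Liu22}. The game~\eqref{eq:game} and Lemmas~\ref{lem:value}--\ref{lem:newton} are, to our knowledge, new.

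\begin{algorithm}[t]
\caption{Riemannian Newton-or-Ascent with Network Flow (RNAF)}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\mu$, $\nu$, $U_0\in\St(d,k)$ and tolerances $\epsilon,\delta$.
\STATE \textbf{Initialize:} $\eta,\rho,\lambda,\kappa,\Delta,\tau$ as in Eq.~\eqref{eq:par}.
\FOR{$t=0,1,2,\ldots$}
\STATE Compute $(\widetilde E,\widetilde D)\in\cT\times\cT$ within distance $\tau$ of the saddle point of the local game at $U_t$.
\STATE Set $U^+\leftarrow\retr_{U_t}(\clip(\widetilde E/2))$, and estimate $f_\eta(U^+)-f_\eta(U_t)$ with error at most $\tau$.
\STATE If the estimate is at least $\Delta/5$, set $U_{t+1}\leftarrow U^+$.
\STATE Otherwise \textbf{return} $\widehat U=\retr_{U_t}(\widetilde D)$ and a plan $\widehat\pi\in\Pi$ with $\|\widehat\pi-\pi_{\widetilde E}\|_1\le\tau$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Technical lemmas}
The first three lemmas concern the exact saddle point. Define
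\[
b=L(P,\pi_E)-F(P),\qquad a(X)=L(P+\ell(X),\pi_E)-F(P)=b+\ip{G(U,\pi_E)}{X}.
\]
The affine function $a$ satisfies $a\ge\phi$ and $a(E)=\phi(E)$. Lemma~\ref{lem:F}(a) gives $b\ge\frac\eta2\|\pi_E-\pi_0\|_1^2$. We begin by showing that $v$ controls both strategies and the change of plan.

\begin{lemma}\label{lem:value}
Let $W=b+\frac\lambda2\|E\|^2+\frac\lambda2\|D\|^2$. Then
\[
0\le W\le2v,\qquad -\phi(D)\le v/\kappa,\qquad a(D)-\phi(D)\le v/\kappa .
\]
\end{lemma}
\begin{proof}
By Eq.~\eqref{eq:newton}, $\phi(E)+\ip{\cA D}{E}=b+\lambda\|E\|^2$. Hence $v=W-\kappa\phi(D)$. By Eqs.~\eqref{eq:newton} and~\eqref{eq:A},
\[
\phi(D)\le a(D)=b+\lambda\ip{E}{D}-\ip{\cA D}{D}\le W+2\|D\|^2\le\Big(1+\frac4\lambda\Big)W=\frac{W}{2\kappa}.
\]
Thus $v\ge W/2\ge0$. The other two claims follow from $-\phi(D)=(v-W)/\kappa$ and $a(D)\le W/(2\kappa)$.
\end{proof}

The next lemma turns a large value into ascent.
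\begin{lemma}\label{lem:ascent}
If $X=\clip(E/2)$, then $F(P_X)-F(P)\ge\min\{v/2,\ 2\Delta/5\}$.
\end{lemma}
\begin{proof}
Write $X=\gamma E$, where $\gamma=1/2$ if $\|E\|\le2\rho$ and $\gamma=\rho/\|E\|$ otherwise. Since $D$ minimizes $S(E,\cdot)$, we have $\phi(E)\ge S(E,0)\ge v\ge0$. By concavity, $\phi(sE)\ge s\phi(E)\ge0$ for $s\in[0,1]$. Comparing $D$ with $\gamma E/2$ and using $\gamma\le1/2$ now gives
\begin{equation}\label{eq:test}
v\le S(E,\gamma E/2)\le\phi(E)+\frac\gamma2\ip{\cA E}{E}-\frac{15}{32}\lambda\|E\|^2 .
\end{equation}
The matrix $P_X$ is the midpoint of $P+\ell(2X)$ and $P+2N_X$. Concavity of $F$, Lemma~\ref{lem:F}(c) and Lemma~\ref{lem:geo}(a) yield
\begin{align*}
F(P_X)-F(P)&\ge\tfrac12\phi(2X)+\ip{V_{\pi_0}}{N_X}-\|N_X\|_\op^2/\eta\\
&\ge\gamma\phi(E)+\frac{\gamma^2}{2}\ip{\cA E}{E}-2\|X\|^3-\frac{4\|X\|^4}{\eta}.
\end{align*}
Since $\|X\|\le\rho$, $2\rho\le\lambda/4$ and $4\rho^2/\eta=\lambda/4$, the two error terms sum to at most $\frac\lambda2\|X\|^2\le\frac{\gamma\lambda}{4}\|E\|^2$. Together with Eq.~\eqref{eq:test}, this gives
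\[
F(P_X)-F(P)\ge\gamma\Big(v+\frac\lambda5\|E\|^2\Big).
\]
If $\|E\|\le2\rho$, the right side is at least $v/2$. Otherwise it is at least $\lambda\rho\|E\|/5\ge2\Delta/5$.
\end{proof}

When the value is small, one Newton step finishes the computation.
\begin{lemma}\label{lem:newton}
If $v\le\Delta$, then $(\retr_U(D),\pi_E)$ is $(\epsilon/3,\delta/4)$-stationary and $F(P_D)\ge F(P)-\delta/8$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:value} gives $W\le2\lambda\rho^2$. Hence $\|E\|,\|D\|\le2\rho\le1/2$ and $\|\pi_E-\pi_0\|_1\le(4\lambda\rho^2/\eta)^{1/2}=\lambda/2$. By Lemma~\ref{lem:geo}(b) and Eqs.~\eqref{eq:newton}, \eqref{eq:A} and~\eqref{eq:ineq},
\[
\|G(\retr_U(D),\pi_E)\|\le\lambda\|E\|+4\|\pi_E-\pi_0\|_1\|D\|+2\|D\|^2\le6\lambda\rho+8\rho^2\le7\lambda\rho\le\epsilon/3 .
\]
Next, $v/\kappa\le2\Delta+8\rho^2$ and $\|N_D\|_\op\le8\rho^2$. Both $F$ and $L(\cdot,\pi_E)$ are $1$-Lipschitz, so Lemma~\ref{lem:value} gives
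\begin{align*}
L(P_D,\pi_E)-F(P_D)&\le a(D)-\phi(D)+2\|N_D\|_\op\le2\Delta+24\rho^2\le\delta/8,\\
F(P)-F(P_D)&\le-\phi(D)+\|N_D\|_\op\le2\Delta+16\rho^2\le\delta/8 .
\end{align*}
Finally, $f\ge f_\eta$ and $\eta H(\pi_E)\le\delta/8$. So the first line implies $\ip{V_{\pi_E}}{P_D}-f(\retr_U(D))\le\delta/4$.
\end{proof}

We turn to the cost of one iteration. The following subroutine is proved in Appendix~\ref{app:flow}.
\begin{lemma}\label{lem:ot}
Let $\Gamma\in\br^{n\times n}$ and $\eta,\omega\in(0,1]$. With high probability, a plan in $\Pi$ that minimizes $\ip{\Gamma}{\pi}-\eta H(\pi)$ up to an additive error $\omega$ can be computed in $n^2\log^{O(1)}(n(2+\|\Gamma\|_\infty)/\omega)$ operations.
\end{lemma}

We also use the cutting plane method of \citet{JLSW20}. Its input is a separation oracle for a convex set $K\subseteq[-R,R]^m$ and a radius $\varrho$. It finds a point of $K$ or certifies that $K$ contains no ball of radius $\varrho$. It makes $O(m\log(mR/\varrho))$ oracle calls and spends $O(m^2)$ further operations per call, amortized.

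\begin{lemma}\label{lem:inner}
With high probability, one iteration of Algorithm~\ref{alg} can be implemented in \textup{(i)} $\Ot((n^2+nd)/\rho)$ operations, and also in \textup{(ii)} $\Ot(d(n^2+nd)+d^3)$ operations.
\end{lemma}
\begin{proof}
Let $\mathsf X,\mathsf Y\in\br^{d\times n}$ have the atoms as columns. Then
\[
V_\pi=\mathsf X\,\mathrm{Diag}(r)\mathsf X^\top+\mathsf Y\,\mathrm{Diag}(c)\mathsf Y^\top-\mathsf X\pi\mathsf Y^\top-\mathsf Y\pi^\top\mathsf X^\top,
\]
so multiplying $V_\pi$ by a $d\times k$ matrix costs $O((n^2+nd)k)$. The transport costs defining $\pi_X$ are $\ip{U^\top(x_i-y_j)}{(U+2X)^\top(x_i-y_j)}$, and they can be formed in the same time. By Lemmas~\ref{lem:ot} and~\ref{lem:F}(a), we can therefore evaluate $f_\eta$, $\pi_X$, $\nabla\phi(X)$ and $\cA X$ in $\Ot(n^2+nd)$ operations, provided $\|X\|$ and the inverse accuracy are polynomial in $n/\delta$. This will be the case throughout. It remains to implement Step~4.

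For $z=(X,Y)$, put
\[
\Psi(z)=-\phi(X)-\kappa\phi(Y)+\frac\lambda2\|z\|^2,\qquad Mz=(-\cA Y,\cA X),\qquad \cB(z)=\nabla\Psi(z)+Mz .
\]
The saddle point $z^\star=(E,D)$ is the zero of $\cB$. Note that $\kappa\le1/2$ and $\lambda\eta\le1$. So $\Psi$ is $\lambda$-strongly convex with a $(3/\eta)$-Lipschitz gradient, and $M$ is skew-adjoint with $\|M\|_\op\le2$. Hence $\cB$ is $\lambda$-strongly monotone and $(4/\eta)$-Lipschitz, and $\|z^\star\|\le\|\cB(0)\|/\lambda\le3/\lambda$.

\medskip\noindent\emph{Proof of (i).} We use Nesterov's method with an explicit skew term. Such rates are known for exact gradients \citep{Kovalev22,ChenWei23}; we give a proof that allows errors. Let $\alpha=\rho/8$, $s=\alpha^2/\lambda$ and $\xi=\lambda\tau/5$. Then $3s/\eta\le1/2$, and $\alpha\le\lambda^2/64$ by Eq.~\eqref{eq:ineq}. Starting from $z=u=0$, repeat
\[
\bar z=\frac{z+\alpha u}{1+\alpha},\qquad \bar u=(1-\alpha)u+\alpha\bar z,\qquad z^+=\bar z-sq,\qquad u^+=\bar u-\frac\alpha\lambda q,
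\]
where $q=\nabla\Psi(\bar z)+M\bar u+e$ is computed with error $\|e\|\le\xi$. Define
\[
\Psi_\star(z)=\Psi(z)-\Psi(z^\star)+\ip{Mz^\star}{z-z^\star},\qquad \cE=\Psi_\star(z)+\frac\lambda2\|u-z^\star\|^2 .
\]
The function $\Psi_\star$ has minimum $0$ at $z^\star$. Put $p=\nabla\Psi_\star(\bar z)$ and $w=q-p=M(\bar u-z^\star)+e$. Smoothness and skew-adjointness give
\begin{align*}
\Psi_\star(z^+)&\le\Psi_\star(\bar z)-s\ip{p}{q}+\tfrac s4\|q\|^2,\\
\tfrac\lambda2\|u^+-z^\star\|^2&=\tfrac\lambda2\|\bar u-z^\star\|^2-\alpha\ip{p+e}{\bar u-z^\star}+\tfrac s2\|q\|^2 .
\end{align*}
The terms containing $q$ sum to $s\ip{w}{q}-\frac s4\|q\|^2\le s\|w\|^2$. Since $\bar z=(1-\alpha)z+\alpha\bar u$, convexity at $z$ and strong convexity at $z^\star$ give
\[
\Psi_\star(\bar z)-\alpha\ip{p}{\bar u-z^\star}=\Psi_\star(\bar z)+\ip{p}{(1-\alpha)z+\alpha z^\star-\bar z}\le(1-\alpha)\Psi_\star(z)-\tfrac{\alpha\lambda}{2}\|\bar z-z^\star\|^2 .
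\]
Also $\|\bar u-z^\star\|^2\le(1-\alpha)\|u-z^\star\|^2+\alpha\|\bar z-z^\star\|^2$. Adding these estimates,
\[
\cE^+\le(1-\alpha)\cE+s\|w\|^2+\alpha\xi\|\bar u-z^\star\| .
\]
As $\bar u$ is a convex combination of $z$ and $u$, we have $\|\bar u-z^\star\|^2\le2\cE/\lambda$. Therefore
\[
s\|w\|^2\le\frac{16\alpha^2}{\lambda^2}\cE+2s\xi^2\le\frac\alpha4\cE+\frac{\alpha\xi^2}{\lambda},\qquad \alpha\xi\|\bar u-z^\star\|\le\frac\alpha4\cE+\frac{2\alpha\xi^2}{\lambda}.
\]
Thus $\cE^+\le(1-\alpha/2)\cE+3\alpha\xi^2/\lambda$. Initially $\cE\le18/(\eta\lambda^2)$, and $6\xi^2/\lambda\le\lambda\tau^2/4$. After $\Ot(1/\rho)$ steps we get $\cE\le\lambda\tau^2/2$, so $\|u-z^\star\|\le\tau$.

\medskip\noindent\emph{Proof of (ii).} Choose an orthonormal basis of the complement of the range of $U$, at cost $O(d^3)$. This identifies $\cT\times\cT$ with $\br^m$, where $m\le2dk$. Let $\zeta=\lambda\tau/2$ and $\xi=\lambda\eta\zeta/16\le\zeta/2$. Let $K$ be the ball of radius $\varrho=\lambda\eta^2\zeta/128$ about $z^\star$, and let $R=3/\lambda+1$.

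A query outside $[-R,R]^m$ is separated from $K$ by a face of the box. At any other query $z$, compute $q$ with $\|q-\cB(z)\|\le\xi$. If $\|q\|\le\zeta$, then $\|z-z^\star\|\le(\zeta+\xi)/\lambda\le\tau$, and we stop. Otherwise $\|\cB(z)\|\ge\|q\|/2$, so $\|z-z^\star\|\ge\eta\|q\|/8\ge2\xi/\lambda$. Hence
\[
\ip{q}{z-z^\star}\ge\lambda\|z-z^\star\|^2-\xi\|z-z^\star\|\ge\frac\lambda2\|z-z^\star\|^2\ge\frac{\lambda\eta^2\|q\|^2}{128}>\varrho\|q\| ,
\]
and $q$ strictly separates $z$ from $K$. Since $K$ contains a ball of radius $\varrho$, the cutting plane method must reach our stopping test within $\Ot(m)$ queries. Each costs $\Ot(n^2+nd+d^2)$ operations.
\end{proof}

\subsection{Main results}
We first count iterations. This bound does not depend on $d$ or $k$.

\begin{theorem}\label{thm:iter}
Let $0<\epsilon^2/\|C\|_\infty\le\delta\le\epsilon\le\|C\|_\infty$. For every $U_0\in\St(d,k)$, Algorithm~\ref{alg} stops after
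\[
O\left(\frac{\|C\|_\infty^{5/3}\log^{1/3}n}{\epsilon^{4/3}\delta^{1/3}}\right)
\]
iterations. Its output $(\widehat U,\widehat\pi)$ is $(\epsilon,\delta)$-stationary and satisfies $f(\widehat U)\ge f(U_0)-\delta$.
\end{theorem}
\begin{proof}
We have $\tau\le\Delta/11$, so each accepted step increases $f_\eta$ by at least $\Delta/5-\tau\ge\Delta/10$. Since $-1/8\le f_\eta\le1$, there are at most $12/\Delta$ iterations. The count follows from $\Delta=16\cdot7^{-4}\epsilon^{4/3}\eta^{1/3}$.

Consider the last iteration, with $U=U_t$, and let $X=\clip(E/2)$. The map $\clip$ is nonexpansive, so Lemma~\ref{lem:geo}(c) gives $|f_\eta(U^+)-F(P_X)|\le\tau$. Since the step was rejected,
\[
F(P_X)-F(P)<\Delta/5+2\tau<2\Delta/5 .
\]
Lemma~\ref{lem:ascent} forces $v<\Delta$. By Lemma~\ref{lem:newton}, $(\retr_U(D),\pi_E)$ is $(\epsilon/3,\delta/4)$-stationary, and
\[
f(\retr_U(D))\ge F(P_D)\ge f_\eta(U_t)-\delta/8\ge f_\eta(U_0)-\delta/8\ge f(U_0)-\delta/4 .
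\]
It remains to pass to the computed pair. By Lemmas~\ref{lem:F}(b) and~\ref{lem:geo}(c),
\[
\sigma:=\|\widehat\pi-\pi_E\|_1+2\|\widehat U\widehat U^\top-P_D\|_\op\le\tau+\tau/\eta+4\tau\le2\Delta\le\delta/150 .
\]
For any frame $U'$ with projector $P'$, we have $\|G(U',\pi)\|=2\|(I-P')V_\pi P'\|$. By Eq.~\eqref{eq:V}, moving to $(\widehat U,\widehat\pi)$ changes this norm by at most $2\sigma$. It changes the transport gap and the value of $f$ by at most $\sigma$ each. Since $\delta\le\epsilon$, the claims follow.
\end{proof}

\begin{theorem}\label{thm:main}
Under the conditions of Theorem~\ref{thm:iter}, the RNAF algorithm returns, with high probability, an $(\epsilon,\delta)$-stationary pair with $f(\widehat U)\ge f(U_0)-\delta$ in
\[
\Ot\left((n^2+nd)\,\frac{\|C\|_\infty^{5/3}}{\epsilon^{4/3}\delta^{1/3}}\,\min\left\{n,\ d,\ \frac{\|C\|_\infty^{2/3}}{(\epsilon\delta)^{1/3}}\right\}\right)
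\]
arithmetic operations. For $\delta=\epsilon$ this is at most
\begin{equation}\label{eq:main}
\Ot\left(\min\left\{n^2d\Big(\frac{\|C\|_\infty}{\epsilon}\Big)^{5/3},\ (n^2+nd)\Big(\frac{\|C\|_\infty}{\epsilon}\Big)^{7/3}\right\}\right).
\end{equation}
\end{theorem}
\begin{proof}
We multiply the count in Theorem~\ref{thm:iter} by the cost of an iteration. Lemma~\ref{lem:inner}(i) gives the third term of the minimum, because $1/\rho=\Ot((\epsilon\delta)^{-1/3})$.

For the other two terms, note that $(n^2+nd)\min\{n,d\}$ lies between $n^2d$ and $2n^2d$. If $d\le2n+k$, the cost in Lemma~\ref{lem:inner}(ii) is $\Ot(n^2d)$. If $d>2n+k$, we first spend $\Ot(n^2d)$ operations on an orthonormal basis for the span of the atoms and the columns of $U_0$, and we run the algorithm in that span. It contains the range of every $V_\pi$. So for frames inside it, $f$, the transport gap and $\|G\|$ are the same as in $\br^d$.

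Finally, the failure probability of each randomized subroutine can be made small enough for a union bound at logarithmic cost. We repeat each flow computation and keep the cheapest feasible answer, and we restart the cutting plane method until the stopping test is met.
\end{proof}

To pass from regularized plans to exact optimal plans, \citet[proof of Theorem~3.7]{Lin20} use the Hoffman bound
\begin{equation}\label{eq:hoffman}
\min_{\pi^\star\in\Pi^\star(U)}\|\pi-\pi^\star\|_1\le\bar\theta\,\frac{\ip{V_\pi}{UU^\top}-f(U)}{\|C\|_\infty}\qquad\text{for all }\pi\in\Pi .
\end{equation}
They apply it at every iterate with one constant $\bar\theta$, which their algorithms take as given and their $\Ot$ hides. We need it only at the output.

\begin{corollary}\label{cor:hoffman}
Let $\bar\theta\ge1$ and $0<\epsilon\le\|C\|_\infty$. Run Algorithm~\ref{alg} with tolerances $(\epsilon',\delta)$, where $\delta=\epsilon/(4\bar\theta)$ and $\epsilon'=\min\{\epsilon/2,(\delta\|C\|_\infty)^{1/2}\}$. If Eq.~\eqref{eq:hoffman} holds at $\widehat U$, then the output is an $\epsilon$-approximate optimal pair in the sense of Definition~\ref{def:lin}. The number of operations is
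\[
\Ot\left(n^2d\left(\bar\theta^{1/3}\Big(\frac{\|C\|_\infty}{\epsilon}\Big)^{5/3}+\frac{\bar\theta\|C\|_\infty}{\epsilon}\right)\right),
\]
and it is bounded by Eq.~\eqref{eq:main} when $\bar\theta$ is treated as a constant.
\end{corollary}
\begin{proof}
After normalization, $(\epsilon')^2\le\delta\le\epsilon'\le1$, so Theorem~\ref{thm:main} applies and gives the counts. By Eq.~\eqref{eq:hoffman}, some $\pi^\star\in\Pi^\star(\widehat U)$ has $\|\widehat\pi-\pi^\star\|_1\le\bar\theta\delta=\epsilon/4$. Hence $\|G(\widehat U,\pi^\star)\|\le\epsilon'+2\|\widehat\pi-\pi^\star\|_1\le\epsilon$.
\end{proof}

\begin{remark}
A uniform $\bar\theta$ is a real hypothesis, both here and in \citet{Lin20}. Let $d=2$ and $k=1$, and let $\mu$ and $\nu$ be uniform on $\{\pm e_1\}$ and $\{\pm e_2\}$. For $U=(\cos s,\sin s)^\top$ we have $f(U)=1-|\sin2s|$. The product plan has $V_\pi=I$, so it forms a $(0,|\sin2s|)$-stationary pair with $U$. Yet the only subgradient has norm $2\cos2s>1$ for $0<s<\pi/8$. Thus the best constant in Eq.~\eqref{eq:hoffman} is unbounded as $s\downarrow0$, and Definition~\ref{def:stat} does not by itself imply Definition~\ref{def:lin}. Theorems~\ref{thm:iter} and~\ref{thm:main} do not involve $\bar\theta$.
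\end{remark}

\begin{remark}
The exponent $5/3$ has a simple origin. A step of length $\rho$ should gain about $\epsilon\rho$. Treating the Hessian as an error costs $\rho^2$, which forces $\rho\lesssim\epsilon$ and leads to $\epsilon^{-2}$ iterations. In the local game, Eq.~\eqref{eq:test} absorbs the Hessian. The main remaining error is $\rho^4/\eta$, which permits $\rho\approx(\epsilon\eta)^{1/3}$.
\end{remark}

\section{Conclusion}
An $\epsilon$-stationary pair for the PRW problem can be computed in $\Ot(\min\{n^2d\epsilon^{-5/3},(n^2+nd)\epsilon^{-7/3}\})$ operations, while losing at most $\epsilon$ against the initial subspace. As in earlier work, the guarantee concerns stationarity and not global optimality. The flow and cutting plane solvers were chosen for their worst-case bounds, and we report no experiments. We do not know whether the exponents are optimal, or whether $\Ot((n^2+nd)\epsilon^{-5/3})$ operations suffice.

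\begin{thebibliography}{99}\small
\bibitem[Altschuler et~al.(2017)]{Alt17} J.~Altschuler, J.~Weed and P.~Rigollet. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. \emph{NeurIPS}, 2017.
\bibitem[van~den Brand et~al.(2021)]{Brand21} J.~van~den Brand, Y.~T. Lee, Y.~P. Liu, T.~Saranurak, A.~Sidford, Z.~Song and D.~Wang. Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances. \emph{STOC}, 2021. arXiv:2101.05719.
\bibitem[Cartis et~al.(2020)]{Cartis20} C.~Cartis, N.~Gould and Ph.~L. Toint. Strong evaluation complexity bounds for arbitrary-order optimization of nonconvex nonsmooth composite functions. Preprint, 2020.
\bibitem[Chen et~al.(2026)]{Chen26} B.~Chen, K.~Deng and H.~Wang. A single-loop projected method for nonconvex--concave minimax optimization on compact manifolds. arXiv:2612.16635.
\bibitem[Chen et~al.(2022)]{Chen22} L.~Chen, R.~Kyng, Y.~P. Liu, R.~Peng, M.~Probst Gutenberg and S.~Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. \emph{FOCS}, 2022. arXiv:2203.00671.
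\bibitem[Chen and Wei(2023)]{ChenWei23} L.~Chen and J.~Wei. Accelerated gradient and skew-symmetric splitting methods for a class of monotone operator equations. Preprint, 2023.
\bibitem[Drusvyatskiy and Paquette(2019)]{Drus19} D.~Drusvyatskiy and C.~Paquette. Efficiency of minimizing compositions of convex functions and smooth maps. \emph{Mathematical Programming}, 2019. arXiv:1605.00125.
\bibitem[Hinder and Ye(2018)]{Hinder18} O.~Hinder and Y.~Ye. Worst-case iteration bounds for log barrier methods on problems with nonconvex constraints. Preprint, 2018.
\bibitem[Hochbaum and Shanthikumar(1990)]{Hoch90} D.~S. Hochbaum and J.~G. Shanthikumar. Convex separable optimization is not much harder than linear optimization. \emph{Journal of the ACM}, 1990.
\bibitem[Huang et~al.(2021)]{Huang21} M.~Huang, S.~Ma and L.~Lai. A Riemannian block coordinate descent method for computing the projection robust Wasserstein distance. \emph{ICML}, 2021. arXiv:2012.05199.
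\bibitem[Jiang and Liu(2022)]{Jiang22} B.~Jiang and Y.-F. Liu. A Riemannian exponential augmented Lagrangian method for computing the projection robust Wasserstein distance. arXiv:2211.13386.
\bibitem[Jiang et~al.(2020)]{JLSW20} H.~Jiang, Y.~T. Lee, Z.~Song and S.~C. Wong. An improved cutting plane method for convex optimization, convex-concave games, and its applications. \emph{STOC}, 2020.
\bibitem[Kovalev et~al.(2022)]{Kovalev22} D.~Kovalev, A.~Gasnikov and P.~Richt\'arik. Accelerated primal-dual gradient method for smooth and convex-concave saddle-point problems with bilinear coupling. \emph{NeurIPS}, 2022.
\bibitem[Lin et~al.(2020a)]{Lin20} T.~Lin, C.~Fan, N.~Ho, M.~Cuturi and M.~I. Jordan. Projection robust Wasserstein distance and Riemannian optimization. \emph{NeurIPS}, 2020. arXiv:2006.07458.
\bibitem[Lin et~al.(2020b)]{LJJ20} T.~Lin, C.~Jin and M.~I. Jordan. Near-optimal algorithms for minimax optimization. \emph{COLT}, 2020.
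\bibitem[Liu and Roosta(2022)]{Liu22} Y.~Liu and F.~Roosta. A Newton-MR algorithm with complexity guarantees for nonconvex smooth unconstrained optimization. arXiv:2208.07095.
\bibitem[Niles-Weed and Rigollet(2019)]{Niles19} J.~Niles-Weed and P.~Rigollet. Estimation of Wasserstein distances in the spiked transport model. Preprint, 2019.
\bibitem[Paty and Cuturi(2019)]{Paty19} F.-P. Paty and M.~Cuturi. Subspace robust Wasserstein distances. \emph{ICML}, 2019.
\bibitem[Xu et~al.(2024)]{Xu24} M.~Xu, B.~Jiang, Y.-F. Liu and A.~M.-C. So. A Riemannian alternating descent ascent algorithmic framework for nonconvex-linear minimax problems on Riemannian manifolds. arXiv:2409.19588.
\end{thebibliography}

\appendix
\section{Entropic Regularized Transport meets Minimum Cost Flow}\label{app:flow}
\citet{Chen22} solve entropic regularized OT to high accuracy in $n^{2+o(1)}$ time. To avoid the factor $n^{o(1)}$, we reduce to linear costs by piecewise linear approximation, in the spirit of \citet{Hoch90}. We use two published results.
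\begin{itemize}
\item \textbf{Flows} \citep[Theorem~1.4]{Brand21}. Consider a directed graph with $n'$ vertices, $m'$ arcs, and integer capacities and costs bounded by $Z\ge2$. A minimum cost maximum flow, and hence a minimum cost circulation, can be found with high probability in time $\Ot(m'\log Z+(n')^{3/2}\log^2Z)$. We take the solution to be integral, which standard flow rounding ensures in nearly linear time.
\item \textbf{Rounding} \citep[Lemma~7]{Alt17}. Given $\pi\in\br_+^{n\times n}$ and probability vectors $r,c$, a plan with marginals $r,c$ at $\ell_1$ distance at most $2(\|\pi\mathbf 1-r\|_1+\|\pi^\top\mathbf 1-c\|_1)$ from $\pi$ can be found in $O(n^2)$ operations.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:ot}]
Let $h(\pi)=\ip{\Gamma}{\pi}-\eta H(\pi)$. Since $\int_0^1(1+\log u)^2du=1$, the Cauchy--Schwarz inequality gives $|s\log s-t\log t|\le|s-t|^{1/2}$ on $[0,1]$. Hence
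\begin{equation}\label{eq:mod}
|h(\pi)-h(\pi')|\le\|\Gamma\|_\infty\|\pi-\pi'\|_1+n\|\pi-\pi'\|_1^{1/2}.
\end{equation}
For an integer $N$, round the partial sums of $r$ and $c$ down to multiples of $1/N$. This gives probability vectors $r',c'$ within $1/N$ of $r,c$ in each entry. Let $\Pi_N$ be the set of plans with marginals $r',c'$ and entries in $N^{-1}\mathbb Z$. The rounding result moves a plan from either pair of marginals to the other at $\ell_1$ cost at most $4n/N$. By integrality of flow polytopes, every plan with marginals $r',c'$ is within $n^2/N$ of $\Pi_N$. So by Eq.~\eqref{eq:mod}, for some $N$ polynomial in $n(2+\|\Gamma\|_\infty)/\omega$, it suffices to minimize $h$ over $\Pi_N$ up to $\omega/2$ and then round to $\Pi$.

Let $\pi\in\Pi_N$. For $s\in[-\pi_{ij},1-\pi_{ij}]$, let $h_{ij}(s)$ be the change in the $(i,j)$ term of $h$ when $s$ is added to $\pi_{ij}$. This function is convex and $h_{ij}(0)=0$. Let $g_{ij}\ge h_{ij}$ be its piecewise linear interpolant at $0$, at the endpoints, and at those points $\pm2^l/N$, $l=0,1,\ldots$, that lie in the interval. If $s\ne0$ is a multiple of $1/N$, some breakpoint $\beta$ lies between $s/2$ and $s$. Convexity then gives
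\begin{equation}\label{eq:half}
g_{ij}(s/2)\le\frac{s}{2\beta}\,h_{ij}(\beta)\le\frac12h_{ij}(s).
\end{equation}

Minimizing $\sum_{i,j}g_{ij}(s_{ij})$ subject to zero row and column sums is a minimum cost circulation problem. Each linear piece to the right of $0$ becomes an arc from row $i$ to column $j$, with its length as capacity and its slope as cost. Each piece to the left becomes a reverse arc with the negated slope. To avoid parallel arcs, we give each row vertex one copy for each index and direction of a piece, joined to it by an arc of cost zero and capacity $n$. The graph has $O(n\log N)$ vertices and $O(n^2\log N)$ arcs.

The slopes are at most $\|\Gamma\|_\infty+\sqrt N$ in absolute value, and the pieces have total length $n^2$. Rounding the slopes to multiples of $\omega/(16n^2)$ changes the cost of any circulation by at most $\omega/16$. After scaling, all data are integers of polynomial size. One flow computation thus yields $s$ such that $\pi+s\in\Pi_N$ and $\sum g_{ij}(s_{ij})$ is within $\omega/8$ of its minimum over all real feasible $s$. Let $\pi^\star$ minimize $h$ over $\Pi_N$. Comparing $s$ with $(\pi^\star-\pi)/2$ and using Eq.~\eqref{eq:half},
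\[
h(\pi+s)-h(\pi^\star)\le\tfrac12\big(h(\pi)-h(\pi^\star)\big)+\omega/8 .
\]
The northwest corner rule gives an initial plan in $\Pi_N$, whose gap is at most $2\|\Gamma\|_\infty+2\log n$. Logarithmically many rounds bring the gap below $\omega/2$.
\end{proof}

\section{Near-Optimality Condition}\label{app:near}
\citet[Appendix~B]{Lin20} also measure stationarity by
\[
\Theta(U)=12\|C\|_\infty\|p(U)-U\|,\qquad p(U)\in\mathop{\rm argmax}_{U'\in\St(d,k)}\big\{f(U')-6\|C\|_\infty\|U'-U\|^2\big\}.
\]
Their supergradient method finds $U$ with $\Theta(U)\le\epsilon$, together with a plan of transport gap at most $\epsilon$, in $\Ot(n^2(n+d)\|C\|_\infty^4\epsilon^{-4})$ operations.

\begin{corollary}\label{cor:near}
For $0<\epsilon\le\|C\|_\infty$, the RNAF algorithm finds such a pair, with high probability, in
\[
\Ot\left((n^2+nd)\,\frac{\|C\|_\infty^2}{\epsilon^2}\,\min\left\{n,\ d,\ \frac{\|C\|_\infty}{\epsilon}\right\}\right)
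\]
arithmetic operations.
\end{corollary}
\begin{proof}
Normalize, put $\epsilon'=\epsilon/7$, and apply Theorem~\ref{thm:main} with tolerances $(\epsilon',(\epsilon')^2)$. This gives the operation count and the transport gap. Let $(U,\pi)$ be the output, and put $X=p(U)-U$. Since $U+X\in\St(d,k)$, we have $U^\top X+X^\top U=-X^\top X$. Therefore
\[
2\ip{V_\pi U}{X}=\ip{G(U,\pi)}{X}-\ip{U^\top V_\pi U}{X^\top X}\le\epsilon'\|X\| .
\]
By the definition of $p(U)$,
\[
f(U)+6\|X\|^2\le f(U+X)\le\ip{V_\pi}{(U+X)(U+X)^\top}\le f(U)+(\epsilon')^2+\epsilon'\|X\|+\|X\|^2 .
\]
Hence $\|X\|\le(1+\sqrt{21})\epsilon'/10$, and $\Theta(U)=12\|X\|\le7\epsilon'=\epsilon$.
\end{proof}

\end{document}
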